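# A Critical Exponent for Minimal $\mathcal L^p$-Densities with $\mathcal L^r$-Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The function of least $\mathcal L^p$-norm with given marginals on $[0,1]^n$ solves a system of nonlinear integral equations, which remains meaningful for data in $\mathcal L^r$, $1\le r<p$. We show that solutions always exist and belong to $\mathcal L^r$. They are unique if $n=2$, if $p\le 6$, or if all marginals are bounded below. For $n\ge3$ and $p>6$, uniqueness holds for all signed data in $\mathcal L^r$ if and only if $r\ge p(p-2)/(5p-6)$. Below this exponent, some data admit a continuum of solutions.

## 1. Introduction

This paper asks whether marginals still determine a minimal $\mathcal L^p$-density when they have no finite $p$-th moment. Let $n\ge2$ and $1<p<\infty$, and put
$$a=\frac1{p-1},\qquad q=\frac p{p-1}=1+a,\qquad \psi(t)=\operatorname{sign}(t)|t|^{a}.$$
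For an integrable function $g$ on $[0,1]^n$, possibly signed, write $g_i(\xi_i)=\int g(\xi)\,d\xi_i^c$ for its $i$-th marginal, where $\xi_i^c$ collects the coordinates other than $\xi_i$. Guasoni, Mayerhofer and Zhao [4, Theorem 2.5] prove that, for $g\in\mathcal L^p$, the unique function of least $\mathcal L^p$-norm with these marginals is $h=\psi(\sum_j\Phi_j(\xi_j))$, where the multipliers $\Phi_j$ solve
$$\int\psi\Big(\sum_{j=1}^n\Phi_j(\xi_j)\Big)d\xi_i^c=g_i(\xi_i),\qquad 1\le i\le n. \tag{1.1}$$
(We absorb their factor $1/n$ into the multipliers.)

If some marginal lies outside $\mathcal L^p$, every competitor has infinite norm, but (1.1) still makes sense. For $p=2$, it has the solution $\sum_i g_i-(n-1)\int g$ for all integrable data. For general $p$, we prove that solutions always exist and are as integrable as the data. Uniqueness is governed by the exponent
$$r_*(p)=\frac{p(p-2)}{5p-6},\qquad p>2, \tag{1.2}$$
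which is less than $p/5$, and exceeds one exactly when $p>6$. For $n\ge3$, $p>2$ and $r\ge1$, the solution is unique for every $g\in\mathcal L^r$ if and only if $r\ge r_*(p)$. If $n=2$, if $p\le2$, or if the marginals are bounded below, integrability alone suffices. In particular,

> *the system (1.1) is uniquely solvable for all integrable data if and only if $n=2$ or $p\le6$.*

The closest earlier work besides [4] is Mayerhofer's study [6] of weighted spaces, which also assumes data in $\mathcal L^p$. In its Example 3.2, a weight supported on diagonal blocks makes the multipliers non-unique, although their sum is unchanged on the support. Here the weight is constant, the density itself is non-unique, and the cause is the nonlinearity.

The question is analogous to that of very weak solutions of the $p$-Laplace equation. Iwaniec and Sbordone [5] conjectured that these have finite energy, and proved it near the natural exponent. Colombo and Tione [3] proved the conjecture under one-sided bounds and disproved it in general. For (1.1) we find the exact range of uniqueness, including its endpoint.

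Three ideas come from elsewhere. Testing with truncations is standard for elliptic equations with integrable data [2]. Simons [7] showed that the expectation of a sum, when it exists, is determined by the laws of the summands if there are two of them, but not if there are three. Our passage from a separating function to multiple solutions follows Zhikov's approach to the Lavrentiev gap [8], as presented in [1]. We produce such a gap by applying conjugation in a real quadratic field to the values of the multipliers.

Section 2 proves existence and uniqueness. Section 3 constructs the examples that make (1.2) sharp. Section 4 draws the consequences for probability densities.

## 2. $\mathcal L^r$-solutions

A *solution with data* $g\in\mathcal L^1$ is a function $h=\psi(S)$, $S=\sum_i\Phi_i(\xi_i)$, where the $\Phi_i$ are real and measurable, and (1.1) holds almost everywhere with absolutely convergent integrals. Uniqueness refers to $h$, which determines the multipliers up to additive constants. We regard the cube as a probability space, with probability $\mathbb P$ and expectation $\mathbb E$, so that the coordinates are independent. The letters $c,C$ denote positive constants, and $\asymp$ denotes comparability up to such constants.

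By homogeneity and compactness,
$$|\psi(x+y)-\psi(x)|\asymp |y|(|x|+|y|)^{a-1}\asymp|y|(|x|+|x+y|)^{a-1}, \tag{2.1}$$
where all terms are zero if $y=0$. Consequently, if $\mathbb E|Z|^a\le K$, the function $F(t)=\mathbb E\psi(t+Z)$ satisfies
$$|F(t)-\psi(t)|\le C(1+|t|)^{(a-1)^+},\qquad |t|^a\le C(1+|F(t)|), \tag{2.2}$$
with $C=C(a,K)$. It is a continuous, strictly increasing bijection of $\mathbb R$.

### 2.1 Heuristic Derivation

The following count explains (1.2) and is not used in the proofs. Suppose that, on sets of measure $\mu$, the multipliers of two solutions have size $x$ and differ by $d\ll x$. Data in $\mathcal L^r$ require $\mu x^{ar}$ to be small.

Where only one multiplier is large, the discrepancy costs an energy $\mu d^2x^{a-1}$. Three large multipliers can cancel on a set of measure $\mu^3$, and $\psi$ is steep near zero, so this set can supply a term of size $\mu^3d^{q}$. Uniqueness should fail when the cost is small and the supply is large. The borderline
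$$\mu x^{ar}=\mu d^2x^{a-1}=\mu^3d^{q}=1$$
gives $ar=(1-a^2)/(5-a)$, that is, $r=r_*(p)$.

### 2.2 Existence and Regularity

**Lemma 2.1.** Every solution with data $g\in\mathcal L^1$ satisfies $\|h\|_1\le(2n-1)\|g\|_1$. Its multipliers can be chosen so that, with $C=C(n,p)$,
$$|\Phi_i|^a\le C\big(|g_i|+\|g\|_1\big)\quad\text{a.e.},\qquad 1\le i\le n. \tag{2.3}$$

*Proof.* Fix $j$. Absolute convergence in (1.1) for some $i\ne j$, together with Fubini's theorem, shows that $\mathbb E|\Phi_j+t|^a<\infty$ for some real $t$. Hence every $|\Phi_j|^a$ is integrable, and so is $h$.

Let $\xi'$ be an independent copy of $\xi$. When $\xi_i$ alone is replaced by $\xi_i'$, the increment of $h$ has the sign of $\Phi_i(\xi_i')-\Phi_i(\xi_i)$, whatever the other coordinates are. Its mean absolute value therefore equals $\mathbb E|g_i(\xi_i')-g_i(\xi_i)|\le2\|g\|_1$. Replacing $\xi_2,\dots,\xi_n$ in turn and averaging over $\xi'$ gives $\|h-g_1\|_1\le2(n-1)\|g\|_1$. This proves the first claim, and also the second if $g=0$.

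Otherwise, scale so that $\|g\|_1=1$. Then $\mathbb E|S|^a\le2n-1$. Since $\Phi_i(\xi_i)-\Phi_i(\xi_i')$ is a difference of two variables distributed as $S$, there are constants $t_i$ with $\mathbb E|\Phi_i-t_i|^a\le C$. After transferring $t_2,\dots,t_n$ to $\Phi_1$, we have $\mathbb E|\Phi_i|^a\le C$ for $i\ge2$, and by subtraction from $S$ also for $i=1$. The system reads
$$g_i=F_i(\Phi_i),\qquad F_i(t)=\mathbb E\,\psi\Big(t+\sum_{j\ne i}\Phi_j\Big), \tag{2.4}$$
so (2.3) follows from (2.2). ∎

From now on, multipliers in this section are chosen to satisfy (2.3).

**Theorem 2.2.** Let $1\le r\le\infty$ and $g\in\mathcal L^r$. A solution with data $g$ exists, and every solution satisfies $\|h\|_r\le C(n,p)\|g\|_r$.

If $r<\infty$, $g^k\to g$ in $\mathcal L^r$, and $h^k$ is a solution with data $g^k$, then a subsequence of $(h^k)$ converges in $\mathcal L^r$ to a solution with data $g$.

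*Proof.* The estimate follows from (2.3). For the last claim, pass to a subsequence with $\sum_k\|g^k-g\|_r<\infty$. Then $g_i^k\to g_i$ a.e., and $\sup_k|\Phi_i^k|^a\in\mathcal L^r$ by (2.3).

The variables $Z_i^k=\sum_{j\ne i}\Phi_j^k$ are thus tight, and $|Z_i^k|^a$ is uniformly integrable. Along a further subsequence, $Z_i^k$ converges in law to some $Z_i$ with $\mathbb E|Z_i|^a<\infty$. The functions $F_i^k$ of (2.4) then converge pointwise to $F_i(t)=\mathbb E\psi(t+Z_i)$. Define $\Phi_i=F_i^{-1}(g_i)$. For a.e. $\xi_i$ and every $\varepsilon>0$, eventually
$$F_i^k(\Phi_i-\varepsilon)<g_i^k<F_i^k(\Phi_i+\varepsilon).$$
Hence $\Phi_i^k\to\Phi_i$ a.e. By dominated convergence, $h^k\to\psi(\sum_i\Phi_i)$ in $\mathcal L^r$, and the limit has marginals $g_i$.

For existence, approximate $g$ in $\mathcal L^1$ by bounded functions. These admit solutions by [4, Theorem 2.5], and the preceding argument applies with $r=1$. ∎

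**Remark 2.3.** Solutions remain minimal in a local sense. Let $\phi$ be bounded, have zero marginals, and vanish outside $\{\max_i|g_i|\le K\}$ for some $K$. The multipliers are bounded on this set, so $\mathbb E[S\phi]=0$. Convexity gives $\mathbb E[|h+\phi|^p-|h|^p]\ge p\,\mathbb E[S\phi]=0$.

### 2.3 Main result

Let $h=\psi(S)$ and $\tilde h=\psi(\tilde S)$ be solutions with the same data. Constants may now depend on these solutions. Set
$$u=\tilde h-h,\qquad D_i=\tilde\Phi_i-\Phi_i,\qquad D=\sum_iD_i,\qquad W_i=|\Phi_i|+|\tilde\Phi_i|.$$
Then $|D_i|\le W_i$, the function $u$ has the sign of $D$, and $|u|\asymp|D|(|S|+|\tilde S|)^{a-1}$.

Let $\tau_N(t)=\max(-N,\min(t,N))$ and $T_N=\sum_i\tau_N(D_i)$. As $u$ has zero marginals, $\mathbb E[uT_N]=0$, so we may define
$$I(N)=\mathbb E(uT_N)^+=\mathbb E(uT_N)^-<\infty.$$
By Fatou's lemma, $\mathbb E[uD]\le\liminf_{N\to\infty} I(N)$. Therefore
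$$I(N)\to0\quad\Longrightarrow\quad h=\tilde h. \tag{2.5}$$
We estimate $I(N)$ from both sides, using
$$m(N)=\sum_i\mathbb P(|D_i|>N),\qquad J(N)=\sum_i\mathbb E\big[|D_i|W_i^{a-1};\,|D_i|>N\big].$$

**Lemma 2.4.** Let $n\ge3$ and $p>2$.

1. There is $N_0$ such that $I(N)\ge cNJ(N)$ for $N\ge N_0$.
2. Wherever $uT_N<0$, the largest of the $|D_i|$ exceeds $N$, and the second largest exceeds $N/n$.
3. If $a<\gamma<1$ and $m(t)\le Kt^{-\gamma}$ for all $t>0$, then
$$I(N)\le\frac{CK^2\,N^{q-2\gamma}\,m(N/n)}{(\gamma-a)(1-\gamma)}\le\frac{nCK^3\,N^{q-3\gamma}}{(\gamma-a)(1-\gamma)}, \tag{2.6}$$
where $C$ depends only on $n$ and $p$.

*Proof.* (1) Choose $R>0$ with $\mathbb P(\sum_jW_j\le R)\ge1/2$, and let $N\ge N_0=2R$. The events $\{|D_i|>N,\ \sum_{j\ne i}W_j\le R\}$ are disjoint. On the $i$-th event, $T_N$ and $D$ have the sign of $D_i$, and
$$|T_N|\ge N/2,\qquad|D|\ge|D_i|/2,\qquad|S|+|\tilde S|\le2W_i.$$
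Since $a<1$, we get $uT_N\ge cN|D_i|W_i^{a-1}$ there. Integrate and use independence.

(2) At a given point, let $|D_i|\ge|D_j|\ge|D_k|$ be the three largest values, with distinct indices. If $|D_i|\le N$, then $T_N=D$. If $|D_i|>N$ and $|D_j|\le N/n$, both $T_N$ and $D$ have the sign of $D_i$. In either case $uT_N\ge0$.

(3) With the same indices, put $\rho=D-D_i-D_j$ and $T'=\tau_N(D_i+\rho)-\tau_N(-D_j)$. Monotonicity of $\tau_N$ gives $uT'\ge0$. Moreover,
$$|T_N-T'|\le\min(|\rho|,2N)+(n-2)\min(|D_k|,N)\le C\min(|D_k|,N),$$
and $|u|\le C|D|^a\le C|D_i|^a$ by (2.1). Thus $(uT_N)^-\le C|D_i|^a\min(|D_k|,N)$. By (2) and independence,
$$I(N)\le C\sum_{i,j,k\text{ distinct}}\mathbb E\big[|D_i|^a;|D_i|>N\big]\;\mathbb P(|D_j|>N/n)\;\mathbb E\min(|D_k|,N).$$
Integrating the tail bound shows that the first factor is at most $KN^{a-\gamma}/(\gamma-a)$ and the third at most $KN^{1-\gamma}/(1-\gamma)$. This proves (2.6). ∎

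**Theorem 2.5.** The solution with data $g\in\mathcal L^1$ is unique in each of the following cases:

1. $n=2$;
2. $p\le2$;
3. all marginals $g_i$ are essentially bounded below;
4. $p>2$ and $g\in\mathcal L^r$ for some $r\ge\max(1,r_*(p))$.

*Proof.* (1) Here $T_N=\tau_N(D_1)-\tau_N(-D_2)$, so $uT_N\ge0$ and $I(N)=0$.

(2) Applying (2.2) and (2.4) to both solutions gives $|\psi(\tilde\Phi_i)-\psi(\Phi_i)|\le C(1+W_i)^{(a-1)^+}$. Together with (2.1) and $|D_i|\le W_i$, this yields, for every $p$,
$$|D_i|\le C(1+W_i)^{(1-a)^+}. \tag{2.7}$$
If $p\le2$, the $D_i$ are therefore bounded, and $I(N)=0$ for large $N$.

In the remaining cases, assume $n\ge3$ and $p>2$.

(3) By (2.4), all multipliers are bounded below, so $|S|+|\tilde S|\ge\sum_jW_j-C$. Let $N$ be large, and consider a point where $uT_N<0$ and $|D_i|$ is the largest difference. Then $W_i>N$, whence $|S|+|\tilde S|\ge W_i/2$ and $|uT_N|\le CN|D_i|W_i^{a-1}$. Lemma 2.4(2), independence and Lemma 2.4(1) give
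$$I(N)\le CNJ(N)\,m(N/n)\le C\,I(N)\,m(N/n).$$
As $m(N/n)\to0$, we conclude that $I(N)=0$ for large $N$.

(4) Put
$$s=ar_*(p)=\frac{1-a^2}{5-a},\qquad\kappa=1+\frac{1-a}s=\frac6q,\qquad\beta=\frac q3=\frac2\kappa.$$
By (2.3), $\mathbb EW_i^s<\infty$. Hölder's inequality gives
$$\mathbb P(|D_i|>N)^\kappa\le\mathbb E\big[W_i^{a-1};|D_i|>N\big]\;\mathbb E\big[W_i^s;|D_i|>N\big]^{\kappa-1}.$$
The first factor on the right is at most $J(N)/N$, and the second tends to zero. By Lemma 2.4(1),
$$N^2m(N)^\kappa\le\varepsilon(N)\,I(N),\qquad N\ge N_0, \tag{2.8}$$
where $\varepsilon$ is bounded and $\varepsilon(N)\to0$.

Let $K(\gamma)=\max\{1,\sup_{t>0}t^\gamma m(t)\}$. By (2.7), $|D_i|^{a/(1-a)}$ is integrable, so $K(\gamma_0)<\infty$ for some $\gamma_0\in(a,1)$. If $\gamma_0>\beta$, then (2.6) gives $I(N)\to0$, as required.

Otherwise $a<\gamma_0\le\beta<1$, and the denominators in (2.6) are bounded away from zero for $\gamma\in[\gamma_0,\beta]$. Insert (2.6) into (2.8) for $N\ge N_0$, and use $m\le n$ for $N<N_0$. This gives
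$$K(\gamma')\le C\,K(\gamma)^{q/2},\qquad\gamma'=\frac{2-q+3\gamma}{\kappa}=\beta-\frac q2(\beta-\gamma),$$
with $C$ independent of $\gamma\in[\gamma_0,\beta]$. Since $q/2<1$, the iterates of $\gamma_0$ converge to $\beta$, and the corresponding values of $K$ stay bounded. Hence $K(\beta)<\infty$.

Now (2.6) with $\gamma=\beta$ shows that $I$ is bounded. Then (2.8) improves the tail estimate to $m(N)=o(N^{-\beta})$. Finally, the first inequality in (2.6) gives $I(N)\le CN^\beta m(N/n)\to0$, and (2.5) applies. ∎

## 3. Examples of Non-uniqueness

Throughout this section, until the corollaries, $n\ge3$, $p>6$ and $1\le r<r_*(p)$.

Choose $\sigma$ with $ar<\sigma<(1-a^2)/(5-a)$. The upper bound is equivalent to $3\sigma/q<(\sigma+1-a)/2$. Pick $\theta$ strictly between these two numbers, so that $0<\theta<1$. For a large integer $M$ and $L=\lceil M^\theta\rceil$, consider
$$t^2-At+B=(t-L)(t-M)-1.$$
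Its roots satisfy $\lambda\in(L-1,L)$ and $\Lambda\in(M,M+1)$. They are algebraic integers but not integers, hence irrational. Also, $\log\lambda/\log\Lambda\to\theta$ as $M\to\infty$. For $M$ large, we thus have $2<\lambda<\Lambda$ and $A\le B$, and the number $\mu=\Lambda^{-\sigma}<1$ satisfies
$$\mu\Lambda^{ar}<1,\qquad\mu\lambda^2\Lambda^{a-1}<1,\qquad\mu^3\lambda^q>1. \tag{3.1}$$

Denote by $v\mapsto\bar v$ the automorphism of $\mathbb Q(\Lambda)$ that sends $\Lambda$ to $\lambda$. Let
$$V=\{0\}\cup\{d\Lambda^k:\ d\in\{1,\dots,B\},\ k=0,1,2,\dots\}.$$
The representation $d\Lambda^k$ is unique, because positive powers of $\Lambda$ differ from their conjugates and so are irrational. Call $k$ the *level* of $d\Lambda^k$, and give $0$ the level zero.

Partition $[0,1]$, up to a null set, into intervals indexed by $V$, with lengths proportional to $\mu^{\text{level}}$. Let $X$ take the value $v$ on the interval indexed by $v$. We work with functions of
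$$(x,y,z)=(X(\xi_1),X(\xi_2),X(\xi_3))\in V^3.$$
Every point of the countable set $V^3$ has positive probability. Define
$$S=x+y-z,\qquad g=\psi(S),\qquad H=\bar S=\bar x+\bar y-\bar z. \tag{3.2}$$
The first condition in (3.1) gives $g\in\mathcal L^r$, and $g$ is a solution with data $g$.

The energy of a perturbation $D$ of $S$ is
$$\mathcal E(D)=\mathbb E\,b(S,D),\qquad b(S,D)=\int_0^D\big(\psi(S+v)-\psi(S)\big)dv\asymp D^2(|S|+|D|)^{a-1}, \tag{3.3}$$
where the comparison follows from (2.1). Let $\mathcal D$ be the set of functions $D_1(x)+D_2(y)+D_3(z)$ of finite energy. By (3.3) and the convexity of $b(S,\cdot)$, it is a vector space. It contains all bounded additive functions, as $b(S,D)\le C|D|^q$.

**Lemma 3.1.** $H\in\mathcal D$.

*Proof.* If $S=0$, then $H=0$. Otherwise, remove from the three terms $x,y,-z$ a maximal collection with sum zero, possibly empty. This changes neither $S$ nor $H$, and no nonempty subsum of the remaining terms vanishes. Let $l$ be their highest level. Then $|H|\le3B\lambda^l$.

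We claim that $|S|\ge c\Lambda^l$, with $c$ independent of the point. If not, there is a sequence of such sums with $S/\Lambda^l\to0$. Pass to a subsequence along which the number of terms, their signs and their digits $d$ are fixed, and each gap between $l$ and the level of a term is either constant or tends to infinity. The terms with constant gap form a nonempty subsum. Its ratio to $\Lambda^l$ is constant and tends to zero, so it vanishes. This is a contradiction.

If $k\ge l$ is the highest level among $x,y,z$, it follows that
$$b(S,H)\le CH^2|S|^{a-1}\le C(\lambda^2\Lambda^{a-1})^l\le C\max(1,\lambda^2\Lambda^{a-1})^k.$$
The highest level equals $k$ with probability at most $C\mu^k$. The second condition in (3.1) now gives $\mathcal E(H)<\infty$. ∎

The next lemma separates $H$ from the bounded additive functions.

**Lemma 3.2.** There is a function $f\in\mathcal L^p$ of $(x,y,z)$, with zero marginals, such that $|S|\le\Lambda$ on $\{f\ne0\}$ and $\mathbb E[fH]=\lambda-\Lambda$.

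*Proof.* We construct a signed measure on $V^3$ and take its density. Write $e(v)=\delta_v-\delta_0$. For $v,w,v+w\in V$, set
$$Q(v,w)=\delta_{(v+w,\,0,\,v+w)}-\delta_{(v,\,w,\,v+w)}+\delta_{(0,\,w,\,w)}-\delta_{(w,\,0,\,w)}.$$
This measure is supported on $\{S=0\}$. Its first marginal is $e(v+w)-e(v)-e(w)$, and its other two marginals vanish. Since $\Lambda^{k+2}+B\Lambda^k=A\Lambda^{k+1}\in V$, we may define
$$\Gamma_k=\sum_{j=1}^{A-1}Q(j\Lambda^{k+1},\Lambda^{k+1})-\sum_{j=1}^{B-1}Q(j\Lambda^k,\Lambda^k)-Q(\Lambda^{k+2},B\Lambda^k).$$
The first marginal of $\Gamma_k$ telescopes to
$$e(\Lambda^{k+2})-Ae(\Lambda^{k+1})+Be(\Lambda^k)=\eta_{k+1}-\lambda\eta_k,\qquad\eta_k:=e(\Lambda^{k+1})-\Lambda e(\Lambda^k),$$
where we used $A=\Lambda+\lambda$ and $B=\Lambda\lambda$. Both $\Gamma_k$ and $\eta_k$ have uniformly bounded total variation. Hence
$$\nu=\eta_0\otimes\delta_0\otimes\delta_0+\sum_{k\ge0}\lambda^{-k-1}\Gamma_k$$
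is a finite signed measure. Its first marginal is $\eta_0+\sum_k(\lambda^{-k-1}\eta_{k+1}-\lambda^{-k}\eta_k)=0$. The other two vanish because $\eta_0$ has total mass zero.

Let $f$ be the density of $\nu$ with respect to the law of $(x,y,z)$. Each point charged by $\Gamma_k$ has probability at least $c\mu^{3k}$, so the density of $\Gamma_k$ has $\mathcal L^p$-norm at most $C\mu^{-3k/q}$. By the third condition in (3.1),
$$\|f\|_p\le C\sum_{k\ge0}(\lambda\mu^{3/q})^{-k}<\infty.$$
Outside $\{S=0\}$, the measure $\nu$ charges only $(\Lambda,0,0)$ and $(1,0,0)$, with masses $1$ and $-\Lambda$. As $H$ vanishes on $\{S=0\}$, the last two claims follow. ∎

**Theorem 3.3.** Let $n\ge3$, $p>6$ and $1\le r<r_*(p)$. The data $g\in\mathcal L^r$ of (3.2) admit pairwise distinct solutions $h_t$, $t\in\mathbb R$, with $h_t-g\in\mathcal L^p$.

*Proof.* Fix $t$, and minimise $\mathcal E(D)-t\,\mathbb E[fD]$ over $\mathcal D$. Since $S$ is bounded on $\Omega=\{f\ne0\}$, (3.3) implies
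$$\|D\mathbf 1_\Omega\|_q\le C(1+\mathcal E(D))^{1/q}. \tag{3.4}$$
By Hölder's inequality and $q>1$, the functional is well defined and bounded below, and a minimising sequence has bounded energy.

Such a sequence is bounded at each point of $V^3$, so a subsequence converges pointwise to some $D^t$. The limit is additive, because additivity is equivalent to the identity
$$D(x,y,z)=D(x,0,0)+D(0,y,0)+D(0,0,z)-2D(0,0,0).$$
By (3.4), the subsequence also converges weakly in $\mathcal L^q(\Omega)$, so the linear term converges. Fatou's lemma shows that $D^t$ lies in $\mathcal D$ and is a minimiser.

Put $h_t=\psi(S+D^t)$ and $u_t=h_t-g$. By (2.1), $|u_t|^{p-1}\le C|D^t|$. Thus $|u_t|^p\le C|u_tD^t|\le Cb(S,D^t)$, and $u_t\in\mathcal L^p$.

For $U\in\mathcal D$, the function $\varepsilon\mapsto b(S,D^t+\varepsilon U)$ is convex. Its difference quotients at zero, for $0<|\varepsilon|\le1$, lie between those for $\varepsilon=\pm1$, which are integrable. We may therefore differentiate under the expectation and obtain
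$$\mathbb E[u_tU]=t\,\mathbb E[fU],\qquad U\in\mathcal D.$$
If $U$ is a bounded function of one of $x,y,z$, the right side is zero. Hence the first three marginals of $u_t$ vanish, and any others equal $\mathbb Eu_t=0$. So $h_t$ is a solution with data $g$.

By Lemma 3.1 we may also take $U=H$, which gives $\mathbb E[u_tH]=t(\lambda-\Lambda)$. Different values of $t$ therefore give different solutions. ∎

**Remark 3.4.** By (2.4), all marginals in this example except $g_3$ are bounded below. Theorem 2.5(3) thus fails if even one marginal is exempted.

Since $r_*(p)-1=(p-1)(p-6)/(5p-6)$, Theorems 2.2, 2.5 and 3.3 settle the $\mathcal L^1$-case.

**Corollary 3.5.** Let $n\ge2$ and $p>1$. The system (1.1) has exactly one solution for every $g\in\mathcal L^1$ if and only if $n=2$ or $p\le6$.

The threshold is also visible within the original variational problem. For $g\in\mathcal L^p$, let $\Pi_pg$ be the function of least $\mathcal L^p$-norm with the marginals of $g$.

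**Corollary 3.6.** Let $n\ge2$ and $1\le r<p$. The map $\Pi_p$ extends to a continuous map $\mathcal L^r\to\mathcal L^r$, except when $n\ge3$, $p>6$ and $r<r_*(p)$. In that case it has no such extension.

*Proof.* Outside the exceptional case, solutions are unique by Theorem 2.5, and depend continuously on the data by Theorem 2.2.

In the exceptional case, take $g$, $h_t$ and $u_t$ as above, and let $\Phi_i$ be multipliers of $h_t$ satisfying (2.3). The bounded functions $h_t^N=\psi(\sum_i\tau_N(\Phi_i))$ converge to $h_t$ in $\mathcal L^r$ by dominated convergence. Each is a solution with data $g_t^N=h_t^N-u_t\in\mathcal L^p$, so $\Pi_pg_t^N=h_t^N$ by Theorem 2.5(4). For every $t$ we have $g_t^N\to g$ in $\mathcal L^r$, whereas the limit $h_t$ of $\Pi_pg_t^N$ depends on $t$. ∎

## 4. Probabilistic Implications

In the financial interpretation of [4, Section 4], the $g_i$ are risk-neutral densities, $h$ is a possibly signed discount factor, and $\Phi_i$ is the payoff of an options position on the $i$-th asset. With a uniform reference measure, the results above remove every moment condition from the equations that define these objects.

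**Corollary 4.1.** Let $n\ge2$ and $1<p<\infty$. For arbitrary probability densities $g_1,\dots,g_n$ on $[0,1]$, the system (1.1) has exactly one solution $h$, and $\|h\|_1\le2n-1$. If integrable functions $g_i^k$ of unit integral, possibly signed, converge to $g_i$ in $\mathcal L^1$, then any corresponding solutions $h^k$ converge to $h$ in $\mathcal L^1$.

*Proof.* Apply Lemma 2.1, Theorem 2.2 and Theorem 2.5(3) to $g=\prod_ig_i$. The products $\prod_ig_i^k$ converge to $g$ in $\mathcal L^1$. By Theorem 2.2, every subsequence of $(h^k)$ has a further subsequence converging to a solution with data $g$, which must be $h$. ∎

Thus all bounded approximations of the risk-neutral densities that converge in total variation lead to the same limiting discount factor, even when its $p$-th moment is infinite. For signed marginals in $\mathcal L^r$, with $n\ge3$ and $p>6$, the corresponding stability holds for all data exactly when $r\ge r_*(p)$.
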